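# Sequential Local Polynomial Regression Chooses Its Own Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential local polynomial regression leaves each observation with the bandwidth $h_t=ct^{-k}$ that it received on arrival. Its risk has been analyzed for polynomial orders below $1/(2k)$. We determine what happens at higher orders. In contrast to batch smoothing, they all give asymptotically the same estimator, up to a sharp critical order. This order is $n^{k}$ for the Gaussian kernel and $n^{k(1-k)}$ for compactly supported kernels. We find the exact asymptotic variance below, at and above it.

## 1 Introduction

A local polynomial smoother has two tuning parameters, the bandwidth and the order. Consider the model

$$Y_t=m(X_t)+\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$

with independent $X_t$ from a density $f$ on $[0,1]$ and independent noise $\epsilon_t\sim N(0,\sigma^2)$. In the batch setting, an unnecessarily high order $p$ multiplies the variance. With the uniform kernel, the variance constant grows like $p/\pi$ at an interior point and equals $(p+1)^2$ at an endpoint. For this reason the order is kept low or is selected from the data [3, 4].

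Gu [5] and Gu and Lafferty [6] study sequential local polynomial regression (SLPR), in which observation $t$ keeps the bandwidth $h_t=ct^{-k}$ forever. They show that order $d-1$ with $k=1/(2d+1)$ attains the minimax rate for functions with $d$ derivatives, and they mix estimators of several orders to adapt to $d$. The analysis in [5, §A.3] bounds entry $(i,j)$ of the moment matrix using the factor $1/(1-(i+j)k)$. It therefore stops at

$$p^*=\text{the largest integer less than }\frac1{2k}.\tag{2}$$

Beyond this order, the rescaled moment matrix diverges. This suggests the question studied here: *what does SLPR pay for an order that is too high for its bandwidth sequence?*

Estimators with frozen bandwidths go back to Wolverton and Wagner [15], and Hall and Patil [7] measured their efficiency for density estimation. Vilar-Fernández and Vilar-Fernández [14] treated recursive local polynomials before [5, 6]. They too work with a fixed order and a moment matrix that has a finite limit. We know of no risk analysis for any order above $p^*$.

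The closest results for large degrees are in approximation theory. Máté, Nevai and Totik [11] found the asymptotics of Christoffel functions for a fixed measure. Lubinsky [10] obtained scaling limits through normal families of entire functions, a method we borrow. Rakhmanov [12] and Dragnev and Saff [1] showed how a sparse set of nodes constrains the zeros of an extremal polynomial. Velikanov and Yarotsky [13] give tight rates for the related problem of conjugate gradients with a power law spectrum. These results do not directly cover SLPR, whose measure is random, changes with $n$, and concentrates at the point of evaluation.

We show that excess order is asymptotically free over a wide range. Every fixed order $p\ge p^*$ is equivalent to order $p^*$, even at the boundary (Theorem 3.4). At an interior point, define

$$\bar p_n=\begin{cases}n^{k}&\text{for the Gaussian kernel,}\\ n^{k(1-k)}&\text{for a compactly supported kernel.}\end{cases}\tag{3}$$

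The equivalence holds if and only if $p=o(\bar p_n)$, and the minimax rate holds if and only if $p=O(\bar p_n)$ (Theorem 4.1). Theorem 3.6 gives the exact variance across this transition.

In §2 we express SLPR through an extremal problem. The risk analysis is in §3, and its consequences for selecting and mixing orders are in §4. In §5 we evaluate the constants in examples. The longer proofs are in the Appendix.

## 2 Sequential Smoothing of Arbitrary Order

Fix a point $x_0$, and put

$$U_t=X_t-x_0,\qquad f_0=f(x_0),\qquad w_t=h_t^{-1}K(U_t/h_t).$$

SLPR of order $p$ minimizes $\sum_{t\le n}w_t(Y_t-q(U_t))^2$ over polynomials $q$ of degree at most $p$, and reports $\hat m_p=q(0)$. The weights do not depend on $n$, so the normal equations are running sums. If fewer than $p+1$ distinct points have positive weight, we regard the estimate and its risk as infinite.

Let $\langle a,b\rangle=n^{-1}\sum_t w_ta_tb_t$, identifying a function with its values at the $U_t$. Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials. The Christoffel function at zero is

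$$\lambda_p=\min\{\|q\|^2:\ \deg q\le p,\ q(0)=1\},$$

and we call the minimizer $q_p$. Expanding in the $\phi_j$ gives

$$\hat m_p=\sum_{j\le p}\phi_j(0)\langle Y,\phi_j\rangle=\frac{\langle Y,q_p\rangle}{\lambda_p},\qquad \frac1{\lambda_p}=\sum_{j\le p}\phi_j(0)^2.\tag{4}$$

Averaging the weights and their squares over arrival times $t=vn$ produces two kernels,

$$\bar K_j(u)=\int_0^1\big[v^kK(v^ku)\big]^j\,dv,\qquad j=1,2.$$

For the kernels considered below, a change of variables shows that

$$\bar K_1(u)=\frac{|u|^{-1-1/k}}{k}\int_0^{|u|}y^{1/k}K(y)\,dy\ \asymp\ (1+|u|)^{-1-1/k}.\tag{5}$$

Thus the early, wide bandwidths create a power tail. A polynomial belongs to $L^2(\bar K_1)$ exactly when its degree is at most $p^*$. This is why the higher terms drop out of $q_p$.

## 3 Risk Analysis

We treat a fixed order first, since the argument is short and shows the pattern of the general case. The following assumptions hold throughout.

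- The density $f$ is continuous and positive on $[0,1]$.
- The bandwidth is $h_t=ct^{-k}$, with $k=1/(2s+1)$ for a real number $s>1/2$.
- The kernel $K$ is an even probability density, continuous at zero and nonincreasing on $[0,\infty)$. It is either the standard *Gaussian* density or *compact*, meaning positive on $(-1,1)$ and zero outside $[-1,1]$.
- For some polynomial $P$ of degree at most $p^*$, the remainder $r(u)=m(x_0+u)-P(u)$ satisfies $|r(u)|\le C|u|^s$.

Hölder functions of order $s$ satisfy the last assumption, and $1/(nh_n)\asymp n^{-2s/(2s+1)}$ is their minimax rate. If $s=d$ is an integer and $m\in C^d$, as in [5], then $p^*=d$ and moreover

$$r(u)=o(|u|^s)\quad\text{as }u\to0.\tag{6}$$

We write $\mathrm{Bias}(p)$, $\mathrm{Var}(p)$ and $\mathrm{Risk}(p)$ for the bias, variance and mean squared error of $\hat m_p$, conditional on the design $\mathbb X$. Random limits are in probability, and $\sim$ means that the ratio tends to one. The constant $C$ may change from line to line. In compactness arguments, we first pass to a subsequence along which the countably many limits and events involved hold almost surely.

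For a scale $\Omega>0$, put

$$\nu_j=\frac{\Omega}{nf_0}\sum_{t\le n}(h_nw_t)^j\,\delta_{\Omega U_t},\qquad Q_n(z)=q_p(z/\Omega).$$

By (4),

$$\lambda_p=\frac{f_0}{\Omega h_n}\int Q_n^2\,d\nu_1,\qquad \mathrm{Var}(p)=\frac{\sigma^2\Omega}{nf_0}\,\frac{\int Q_n^2\,d\nu_2}{\big(\int Q_n^2\,d\nu_1\big)^2}.\tag{7}$$

When $x_0$ is an endpoint, all limiting integrals are taken over the corresponding half-line.

**Lemma 3.1.** *Suppose that $\Omega=o(n)$ and $\Omega h_n\to\tau\in(0,\infty]$. Let $W_j(z)=\bar K_j(z/\tau)$, with $z/\infty=0$.*

*(a) For bounded integrable $\varphi$, we have $\int\varphi\,d\nu_j\to\int\varphi W_j$. If $\Omega=1/h_n$, this also holds for polynomials of degree less than $1/k$.*

*(b) If $Q_n\to F$ locally uniformly, then $\int F^2W_1\le\liminf\int Q_n^2\,d\nu_1$. If also $\int Q_n^2\,d\nu_1\to\int F^2W_1<\infty$, then $\int Q_n^2\,d\nu_2\to\int F^2W_2$.*

The limits of $Q_n$ solve an extremal problem of a type studied by Krein (see [2]). Let $\mathcal B_\tau$ consist of the entire functions, real on $\mathbb R$, that satisfy $|F(z)|\le C(1+|z|)^Ne^{\tau|\operatorname{Im}z|}$ for some $C$ and $N$. By the Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1], these are the real tempered distributions whose Fourier transforms are supported in $[-\tau,\tau]$. In particular, $\mathcal B_0$ is the space of polynomials, and $\bigcap_{\tau'>\tau}\mathcal B_{\tau'}=\mathcal B_\tau$. Define

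$$\Lambda(\tau)=\min_{F\in\mathcal B_\tau,\ F(0)=1}\int F^2\bar K_1,\qquad V(\tau)=\frac{\int F_\tau^2\bar K_2}{\Lambda(\tau)^2},\tag{8}$$

where $F_\tau$ is the minimizer. By (5), the problem for $\tau=0$ is a strictly convex problem over polynomials of degree at most $p^*$.

**Lemma 3.2.** *On the whole line, $F_\tau$ exists and is unique. Moreover, $\Lambda(\tau)\to\Lambda(0)$ as $\tau\downarrow0$, and $F_\tau\ne F_0$ for every $\tau>0$.*

The next lemma reduces both the bias and the comparison of orders to $\lambda_p$.

**Lemma 3.3.** *Whenever the fit of order $p\ge p^*$ exists, $\mathrm{Bias}^2(p)\le\|r\|^2/\lambda_p$ and*

$$\mathbb E\Big[\max_{p^*\le j\le p}(\hat m_j-\hat m_{p^*})^2\,\Big|\,\mathbb X\Big]\le2\Big(\|r\|^2+\frac{4\sigma^2K(0)}{nh_n}\Big)\Big(\frac1{\lambda_p}-\frac1{\lambda_{p^*}}\Big).\tag{9}$$

*Also, $nh_n\|r\|^2$ is $O_P(1)$, and it is $o_P(1)$ under (6).*

These three lemmas are proved in §§A.1–A.3.

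### 3.1 Risk for a Fixed Order

**Theorem 3.4.** *For every $x_0\in[0,1]$ and every fixed $p\ge p^*$, we have $\lambda_p\to f_0\Lambda(0)$ and*

$$\mathrm{Var}(p)\sim\frac{\sigma^2V(0)}{nh_nf_0},\qquad \hat m_p-\hat m_{p^*}=o_P\big((nh_n)^{-1/2}\big).$$

*Proof.* Take $\Omega=1/h_n$. The polynomial $F_0(\Omega u)$ competes in the definition of $\lambda_p$, so Lemma 3.1(a) gives $\limsup\int Q_n^2\,d\nu_1\le\Lambda(0)$. The Gram matrix of $1,z,\dots,z^p$ under $\nu_1$ restricted to $[-1,1]$ has a positive definite limit. Hence the fit exists and the coefficients of $Q_n$ are bounded.

Any limit point $Q$ is a polynomial with $Q(0)=1$, and $\int Q^2\bar K_1\le\Lambda(0)$ by Lemma 3.1(b). Therefore $Q=F_0$ and $\int Q_n^2\,d\nu_1\to\Lambda(0)$. The claims follow from Lemma 3.1(b), (7) and (9). □

### 3.2 Risk for a Growing Order

From now on $0<x_0<1$, and the order $p=p_n$ may depend on the horizon $n$. A polynomial of high degree can oscillate near $x_0$ and still be small at the other weighted observations. The highest frequency it can reach in this way turns out to be

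$$\Omega_p=\begin{cases}\dfrac{p}{\sqrt{x_0(1-x_0)}}&\text{(Gaussian),}\\[3mm](1-k)\Big(\dfrac{b}{f_0c^{1/k}}\Big)^{k/(1-k)}p^{1/(1-k)}&\text{(compact),}\end{cases}\qquad b=\frac{2s}{\pi}\int_0^{\pi/2}\cos^{2s}\theta\,d\theta.\tag{10}$$

The compact case has the larger exponent because only a few early observations far from $x_0$ have positive weight. The polynomial can vanish at all of them, and use its remaining zeros on a shrinking interval.

**Lemma 3.5.** *Let $\Omega=\Omega_p$. Suppose that $\Omega h_n\to\tau\in(0,\infty]$ and $\Omega\le n^{1-\eta}$ for some $\eta>0$. Put $F(z)=F_\tau(z/\tau)$ if $\tau<\infty$, and $F(z)=(\sin z)/z$ otherwise. Then the fit exists with probability tending to one, $Q_n\to F$ locally uniformly, and $\int Q_n^2\,d\nu_1\to\int F^2W_1$.*

This is the main technical step, and it is proved in §A.4.

**Theorem 3.6.** *Let $p=p_n\ge p^*$ and $\Omega_ph_n\to\tau\in[0,\infty]$.*

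*(a) If $\tau<\infty$, then $\lambda_p\to f_0\Lambda(\tau)$ and*

$$\mathrm{Var}(p)\sim\frac{\sigma^2V(\tau)}{nh_nf_0}.$$

*(b) If $\tau=\infty$ and $\Omega_p\le n^{1-\eta}$ for some $\eta>0$, then*

$$\mathrm{Var}(p)\sim\frac{(1+k)^2}{\pi(1+2k)}\cdot\frac{\sigma^2\Omega_p}{nf_0}.$$

*In both cases $\mathrm{Risk}(p)=O_P(\mathrm{Var}(p))$, and under (6), $\mathrm{Risk}(p)\sim\mathrm{Var}(p)$.*

*Proof.* For $\tau>0$, substitute Lemmas 3.5 and 3.1(b) into (7). For finite $\tau$, use $\int F^2W_j=\tau\int F_\tau^2\bar K_j$. For $\tau=\infty$, use $\int F^2W_j=\pi K(0)^j/(1+jk)$.

Suppose that $\tau=0$. Given $\tau'>0$, choose $p'$ with $\Omega_{p'}h_n\to\tau'$. Eventually $\lambda_{p'}\le\lambda_p\le\lambda_{p^*}$. Letting $\tau'\downarrow0$, Lemma 3.2 and Theorem 3.4 give $\lambda_p\to f_0\Lambda(0)$. Then (9) gives $\mathrm{Var}(p)\sim\mathrm{Var}(p^*)$.

In every case $nh_n\lambda_p\mathrm{Var}(p)$ has a positive finite limit. The statements about the risk now follow from Lemma 3.3. □

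In this range, the risk is thus of exact order

$$\frac{n^k+p}{n}\quad\text{(Gaussian)},\qquad\qquad\frac{n^k+p^{1/(1-k)}}{n}\quad\text{(compact)}.$$

The order contributes an additive term, where in batch smoothing it contributes a factor.

## 4 Selecting and Mixing Orders

### 4.1 The critical order

By (3) and (10), $\Omega_ph_n$ is a constant times a positive power of $p/\bar p_n$. The next theorem places no upper restriction on the order.

**Theorem 4.1.** *Let $0<x_0<1$, and let $p_n\ge p^*$ be any sequence.*

*(a) $\mathrm{Risk}(p_n)=O_P(n^{-2s/(2s+1)})$ if and only if $p_n=O(\bar p_n)$.*

*(b) $\hat m_{p_n}-\hat m_{p^*}=o_P(n^{-s/(2s+1)})$ if and only if $p_n=o(\bar p_n)$. In that case,*

$$\max_{p^*\le j\le p_n}|\hat m_j-\hat m_{p^*}|=o_P(n^{-s/(2s+1)}).\tag{11}$$

*Proof.* By passing to subsequences, we may assume that $\Omega_ph_n\to\tau\in[0,\infty]$. Both sufficiency statements and (11) follow from Theorem 3.6(a) and (9).

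Suppose that $\tau=\infty$. Since $k<1/2$, we can choose $p'\le p$ with $\Omega_{p'}h_n\to\infty$ and $\Omega_{p'}\le\sqrt n$. Apply Lemma A.2 at degree $p'$, with $H(z)=\sin(z/2)/(z/2)$. It gives a polynomial $q$ with

$$q(0)\to1,\qquad\sum_{t:\,w_t>0}q(U_t)^2=O_P(n/\Omega_{p'}).$$

If the fit exists, write $\hat m_p=\sum a_tY_t$, where $a_t=0$ whenever $w_t=0$. The fit reproduces $q$, so $q(0)=\sum a_tq(U_t)$. By Cauchy–Schwarz, $1/\mathrm{Var}(p)=O_P(n/\Omega_{p'})$. Hence $nh_n\mathrm{Var}(p)\to\infty$, which completes (a).

The difference $\hat m_p-\hat m_{p^*}$ is conditionally Gaussian. To finish (b), it suffices to show that $nh_n$ times its conditional variance stays away from zero when $\tau>0$. For $\tau=\infty$, this follows from the preceding paragraph. For $0<\tau<\infty$, we have $q_p(h_nu)\to F_\tau(u)$ and $q_{p^*}(h_nu)\to F_0(u)$ locally uniformly. By (4) and Lemma 3.1(a), the quantity in question is at least

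$$\frac{\sigma^2}{f_0}\int_{-1}^1\Big(\frac{F_\tau}{\Lambda(\tau)}-\frac{F_0}{\Lambda(0)}\Big)^2\bar K_2-o_P(1).$$

The integral is positive, since $F_\tau$ and $F_0$ are distinct entire functions that both equal one at zero. □

### 4.2 Orders chosen from the data

The uniformity in (11) covers every rule for selecting or averaging orders that share a bandwidth sequence. Examples are cross-validation and exponential weighting as in [5].

**Corollary 4.2.** *Assume (6), and let $p^*\le p_n=o(\bar p_n)$. Let $\hat m$ be a convex combination of $\hat m_{p^*},\dots,\hat m_{p_n}$, with coefficients that may depend on the data in any way. Then, in distribution,*

$$\sqrt{nh_n}\,\big(\hat m-m(x_0)\big)\to N\big(0,\ \sigma^2V(0)/f_0\big).$$

*Proof.* By (11), we may replace $\hat m$ with $\hat m_{p^*}$. That estimator is conditionally Gaussian, and Theorem 3.6 gives its variance and shows that its bias is negligible. □

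The normal confidence interval for order $p^*$ therefore stays asymptotically valid after a search over polynomially many orders, with no correction for the search.

## 5 Examples

The constant $V(0)$ is the $(0,0)$ entry of $S^{-1}S^*S^{-1}$, where, for $0\le i,j\le p^*$,

$$S_{ij}=\frac{\int u^{i+j}K}{1-(i+j)k},\qquad S^*_{ij}=\frac{\int u^{i+j}K^2}{1-(i+j-1)k}.$$

For $k=1/3$ at an interior point, $p^*=1$ and $F_0=1$. Every order $o(\bar p_n)$ then has the variance constant $\frac34\int K^2$ of the sequential Nadaraya–Watson estimator.

For $k=1/5$, we have $p^*=2$. The critical order is $n^{1/5}$ for the Gaussian kernel and $n^{4/25}$ for compact kernels. Table 1 evaluates the limits for the uniform kernel. The batch entries are $\sum_{j\le p}(j+\frac12)L_j(0)^2$ in the interior, where the $L_j$ are the Legendre polynomials, and $\sum_{j\le p}(2j+1)$ at an endpoint.

| | $p=0$ | $p=2$ | $p=4$ | $p=6$ | large fixed $p$ |
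|---|---|---|---|---|---|
| Batch, interior | 0.500 | 1.125 | 1.758 | 2.393 | $\sim p/\pi$ |
| SLPR, interior | 0.417 | 0.549 | 0.549 | 0.549 | 0.549 |
| Batch, endpoint | 1 | 9 | 25 | 49 | $(p+1)^2$ |
| SLPR, endpoint | 0.833 | 3.426 | 3.426 | 3.426 | 3.426 |

Table 1: Limits of $nh_nf_0\mathrm{Var}(p)/\sigma^2$ for $k=1/5$.

The table should be read along its rows, because the two methods have different biases at the same $h_n$. The entries are limits, and they may be approached slowly.

## 6 Summary and Conclusions

We have analyzed SLPR at the orders where its moment matrix diverges, with three findings. First, the bandwidth exponent determines an effective order $p^*$, and higher fixed orders reduce to it. Second, the reduction holds uniformly below a sharp critical order, so selecting an order in that range has no asymptotic cost. Third, the variance at the critical order is given by the extremal problem (8), and above it by a closed formula.

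Our results concern the conditional risk at one point. The critical order at an endpoint is still to be determined, and it would be needed for a result on integrated risk. Another question is how the two exponents in (3) are joined by positive kernels with tails lighter than the Gaussian.

## A Proofs of the results

### A.1 Proof of Lemma 3.1

Extend $f$ by zero outside $[0,1]$. The mean of $\nu_j$ has density

$$\frac{f(x_0+z/\Omega)}{f_0}\cdot\frac1n\sum_{t\le n}\Big[(t/n)^kK\Big(\frac{(t/n)^kz}{\Omega h_n}\Big)\Big]^j.$$

These densities are uniformly bounded. They converge almost everywhere to $W_j$, since $K$ is continuous at zero and has only countably many discontinuities. The terms of $\nu_j$ are independent and have mass $O(\Omega/n)$. So the variance of $\int\varphi\,d\nu_j$ is $O(\Omega/n)$, and the first claim follows.

If $\Omega=1/h_n$ and $0<\alpha<1/k$, then

$$\mathbb E\int|z|^\alpha\,d\nu_j\le\frac Cn\sum_{t\le n}(n/t)^{\alpha k}=O(1).$$

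Truncation therefore extends the claim to polynomials of degree less than $\alpha$.

For (b), part (a) gives $\int_{-A}^AQ_n^2\,d\nu_j\to\int_{-A}^AF^2W_j$ for every $A$. This proves the inequality. Under the additional hypothesis, $\limsup_n\int_{|z|>A}Q_n^2\,d\nu_1\to0$ as $A\to\infty$. The same holds for $\nu_2$, since $\nu_2\le K(0)\nu_1$. □

### A.2 Proof of Lemma 3.2

Fix $\tau_0$. Let $\psi$ have a smooth, compactly supported Fourier transform equal to one near $[-\tau_0,\tau_0]$. Every $F\in\mathcal B_{\tau_0}$ satisfies $F=F*\psi$. By Cauchy–Schwarz and (5),

$$|F(z)|^2\le C(1+|z|)^{1+1/k}e^{C|\operatorname{Im}z|}\int F^2\bar K_1.$$

Thus a sequence in $\mathcal B_{\tau_0}$ that is bounded in $L^2(\bar K_1)$ has a subsequence converging both locally uniformly and as tempered distributions. Bounds on the support of the Fourier transform pass to the limit. Fatou's lemma now gives existence, and strict convexity gives uniqueness. The same argument applied to $F_\tau$ as $\tau\downarrow0$ gives $\liminf\Lambda(\tau)\ge\Lambda(0)$. The reverse inequality holds because $\mathcal B_0\subset\mathcal B_\tau$.

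Suppose that $F_\tau=F_0$ for some $\tau>0$. The first order condition in (8) gives $\int HF_0\bar K_1=\Lambda(0)H(0)$ for all Schwartz functions $H\in\mathcal B_\tau$. Hence the Fourier transform of the integrable function $F_0\bar K_1$ is constant on $(-\tau,\tau)$.

By uniqueness $F_0$ is even, so it has one sign outside some interval $[-A,A]$. Subtracting the part supported in that interval, we find that the finite positive measure $|F_0|\bar K_1\mathbf 1_{|u|>A}\,du$ has a Fourier transform that is smooth near zero. All its moments are then finite, which contradicts (5). □

### A.3 Proof of Lemma 3.3

The fit reproduces $P$, so its bias is $\langle r,q_p\rangle/\lambda_p$. Cauchy–Schwarz gives the first bound.

For $i>p^*$ we have $\langle P,\phi_i\rangle=0$. Therefore

$$\hat m_j-\hat m_{p^*}=\sum_{p^*<i\le j}\phi_i(0)\langle r,\phi_i\rangle+\sum_{p^*<i\le j}\phi_i(0)\xi_i,\qquad\xi_i=\langle\epsilon,\phi_i\rangle.$$

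Put $\Delta=1/\lambda_p-1/\lambda_{p^*}$. By Bessel's inequality and (4), the square of the first sum is at most $\|r\|^2\Delta$.

Since $w_t\le K(0)/h_n$, the conditional covariance of $\xi$ is at most $vI$, where $v=\sigma^2K(0)/(nh_n)$. Add an independent centered Gaussian vector to make the covariance equal to $vI$. By Jensen's inequality, this can only increase the expected maximum of the squared second sum. Doob's inequality bounds the result by $4v\Delta$, which proves (9).

Finally, $\mathbb E[w_tr(U_t)^2]=O(h_t^{2s})$. Under (6) it is $o(h_t^{2s})$, by dominated convergence. Since $2sk<1$, we have $n^{-1}\sum_{t\le n}h_t^{2s}\asymp h_n^{2s}\asymp1/(nh_n)$. Markov's inequality finishes the proof. □

### A.4 Proof of Lemma 3.5

We show that polynomials of degree $p$ can imitate every frequency below $\Omega$ (Lemma A.2), and that those of bounded norm contain no higher frequency in the limit (Lemmas A.3 and A.4).

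The hypotheses of Lemma 3.5 are in force throughout. They imply $p=o(n)$ and $\log n=O(\log p)$. "With high probability" means with probability tending to one.

#### A.4.1 Potentials

Let $J=[-\alpha_1,\alpha_2]$ with $\alpha_1,\alpha_2>0$, and let $\mu_J$ be its arcsine law. The function $g_J(z)=\int\log|1-z/y|\,d\mu_J(y)$ is the Green function $|\operatorname{Im}\arcsin L(z)|$, where $L$ maps $J$ affinely onto $[-1,1]$.

We use mixtures of arcsine laws, which occur as zero distributions in [9]. For a probability measure $\Pi$ on $[1/2,\infty)$, put $\mu=\int\mu_{vJ}\,\Pi(dv)$ and

$$g(z)=\int\log|1-z/y|\,d\mu(y)=\int g_J(z/v)\,\Pi(dv).$$

Then $g\ge0$, and as $z\to0$,

$$g(z)=(a+o(1))|\operatorname{Im}z|,\qquad a=(\alpha_1\alpha_2)^{-1/2}\int v^{-1}\,\Pi(dv).\tag{12}$$

Choose $J$, $\Pi$ and a length $\ell$ as follows.

- *Gaussian kernel.* Take $J=[-x_0,1-x_0]$, $\Pi=\delta_1$ and $\ell=1$.
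- *Compact kernel.* Take $J=[-1,1]$ and $\Pi(dv)=2s\,v^{-2s-1}dv$ on $[1,\infty)$, so that $a=1-k$. Define $\ell$ by $f_0c^{1/k}\ell^{-2s}=bp$.

In both cases $g=0$ on $J$ and $\Omega=ap/\ell$. In the compact case, $\mu$ has the bounded density

$$\frac{2s}\pi\int_{\max(1,|y|)}^\infty\frac{v^{-2s-1}\,dv}{\sqrt{v^2-y^2}}\le b|y|^{-1/k},\tag{13}$$

with equality for $|y|\ge1$. To verify this, substitute $v=|y|/\cos\theta$.

**Lemma A.1.** *Let $\mu_0$ be a probability measure on a bounded interval, with $\mu_0(I)\le C|I|^{1/2}$ for all intervals $I$. Put $u_0(z)=\int\log|z-y|\,d\mu_0(y)$, and fix $B\ge2$. Let $y_1,\dots,y_M$ be points of that interval, at least $M^{-B}$ apart, with*

$$\sup_y\big|\#\{j:y_j\le y\}-M\mu_0(-\infty,y]\big|\le C\sqrt M.$$

*Put $\omega_0(z)=\prod_j(z-y_j)$. For $z$ in a bounded set, the following hold with $E=O(\sqrt M\log M)$.*

*(a) Both $|\omega_0(z)|$ and $|\omega_0(z)/(z-y_j)|$ are at most $e^{Mu_0(z)+E}$.*

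*(b) $|\omega_0'(y_j)|\ge e^{Mu_0(y_j)-E}$.*

*(c) $|\omega_0(z)|\ge e^{Mu_0(z)-E}$ if $z$ is at least $M^{-B}$ from every $y_j$.*

*Proof.* The function $y\mapsto\log\max(|z-y|,M^{-B})$ has supremum norm and total variation $O(\log M)$. Its $\mu_0$-integral differs from $u_0(z)$ by $O(M^{-B/2})$. Integration by parts therefore gives

$$\sum_j\log\max(|z-y_j|,M^{-B})=Mu_0(z)+O(\sqrt M\log M).$$

Removing one term changes the sum by $O(\log M)$. All three claims follow. □

#### A.4.2 Polynomials of small norm

**Lemma A.2.** *Let $H$ be entire and real on $\mathbb R$, with $|H(z)|\le Ce^{(1-\varepsilon)|\operatorname{Im}z|}$ for some $\varepsilon\in(0,1)$. With high probability, there is a real polynomial $q$ of degree at most $p$ such that $|q(0)-H(0)|\le e^{-p/C}$ and*

$$|q(U_t)|\le|H(\Omega U_t)|+e^{-p/C}\quad\text{whenever }t\le n\text{ and }w_t>0.$$

*Proof.* Call $U_t/\ell$ an *outer node* if it lies outside $J$ and $w_t>0$. The Gaussian case has none. In the compact case, $\ell\to0$ and $\ell^{-1/k}=O(\Omega)=o(n)$. So for $v\ge1$, the expected number of outer nodes above $v$ is

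$$\int_{v\ell}^\infty f(x_0+u)\lfloor(c/u)^{1/k}\rfloor\,du\sim bp\int_v^\infty y^{-1/k}\,dy=p\,\mu(v,\infty).$$

The same holds on the negative side. These counts are sums of independent indicators. Hence $1/p$ times the counting measure of the outer nodes converges weakly to $\mu$ restricted to $J^c$.

Let $M$ be $p+1$ minus the number of outer nodes, so that $M/p\to\mu(J)>0$. Take as *inner nodes* the $(j-\frac12)/M$ quantiles of $\mu_0=\mu|_J/\mu(J)$. They satisfy Lemma A.1 for any $B\ge3$. Define the polynomial of degree $p+1$

$$\omega(z)=e^{-Mu_0(0)}\,\omega_0(z)\prod_{y\text{ outer}}(1-z/y).$$

We claim that, uniformly in $z$,

$$\log|\omega(z)|\le o_P(p)\qquad\text{for }z\in J,\tag{14}$$

$$\log|\omega(z)|\ge pg(z)-o_P(p)\qquad\text{for }|z|\le\tfrac12\text{ at least }n^{-2}\text{ from every node.}\tag{15}$$

Lemma A.1, with $B$ large, handles the inner factors. For the outer factors in (15), the functions $y\mapsto\log|1-z/y|$ are uniformly bounded and Lipschitz on $|y|\ge1$, so weak convergence applies uniformly. For (14), the same is true after truncating these functions from below at $-A$. Since $\mu$ has a bounded density in the compact case, the truncation changes their integrals by an amount that tends uniformly to zero as $A\to\infty$. As $g=0$ on $J$, the claim follows.

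By (12), we can fix $\rho\in(0,\varepsilon a/4]$ so small that $[-4\rho,4\rho]\subset J\cap[-\frac12,\frac12]$ and $g(z)\ge(1-\varepsilon/2)a|\operatorname{Im}z|$ for $|z|\le4\rho$. Choose $\rho'\in[2\rho,3\rho]$ such that $\pm\rho'$ are at least $n^{-2}$ from all nodes and all $U_t/\ell$. This is possible because there are only $O(n)$ such points.

Let $\Gamma$ be the boundary of the rectangle with corners $\pm\rho'\pm i\rho$, and put $G(z)=H(apz)e^{-pz^2}$. On $\Gamma$, (15) gives

$$\frac1p\log\Big|\frac{G(z)}{\omega(z)}\Big|\le-\frac{\varepsilon a}2|\operatorname{Im}z|+(\operatorname{Im}z)^2-(\operatorname{Re}z)^2+o_P(1)\le-\rho^2+o_P(1).$$

Hermite's integral

$$q(\ell y)=\frac1{2\pi i}\oint_\Gamma\frac{\omega(z)-\omega(y)}{z-y}\,\frac{G(z)}{\omega(z)}\,dz$$

defines a real polynomial of degree at most $p$. For real $y\ne\pm\rho'$, it equals

$$G(y)\mathbf 1_{|y|<\rho'}-\frac{\omega(y)}{2\pi i}\oint_\Gamma\frac{G(z)\,dz}{(z-y)\,\omega(z)}.$$

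The last term vanishes at the outer nodes. By (14), its modulus is at most $Cn^2e^{-\rho^2p+o_P(p)}$ at zero and at each $U_t/\ell\in J$. Finally, $G(0)=H(0)$ and $|G(U_t/\ell)|\le|H(\Omega U_t)|$. □

#### A.4.3 Growth bounds

Fix $\gamma>0$ with $1-3\gamma>\max(2k,\frac12)$. Put $D=p^{1-\gamma}$, and fix an integer $N\ge(1+1/k)/2$.

**Lemma A.3.** *Fix $\varepsilon\in(0,1)$. With high probability the fit exists, and every real polynomial $Q$ of degree at most $p$ with $\int Q^2\,d\nu_1\le1$ satisfies*

$$|Q(z)|\le\exp\{(1+\varepsilon)|\operatorname{Im}z|+p^{1-3\gamma}\},\qquad|z|\le2D.$$

*Proof.* We interpolate at $p+1$ observations whose distribution is close to $\mu$. To leave room for sampling error, first replace $\Pi$ by a measure $\tilde\Pi$ that depends on a small $\beta>0$.

- In the Gaussian case, $\tilde\Pi$ is uniform on $[1-\beta,1]$.
- In the compact case, it has density $(1-2\beta)2s\,v^{-2s-1}$ on $[v_0,v_1]$. Here $v_0^{2s}=1-3\beta$, and $v_1<\infty$ makes the total mass one.

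Let $\tilde\mu$, $\tilde g$ and $\tilde a$ be the corresponding objects of §A.4.1. Choose $\beta$ so that $\tilde a\le(1+\varepsilon/2)a$. The measure $\tilde\mu$ is supported on a bounded interval $\tilde J$. Its density $\tilde\mu(y)$ is bounded, because averaging over $v$ integrates the inverse square root singularities. In the compact case, $\tilde\mu(y)\le(1-2\beta)b|y|^{-1/k}$, as in (13).

Call observation $t$ *usable* if $t\le A\Omega$ and, in the compact case, $|U_t|\le(1-\beta)^kh_t$. Here $A$ is a large constant. Usable observations have $w_t\ge\exp(-Cp^{2k})$. Uniformly on $\tilde J$, the intensity of the usable points $U_t/\ell$ is at least $(1-o(1))p$ times

$$Aa\min f\quad\text{(Gaussian)},\qquad\min\{Aaf_0,\ (1-\beta)b|y|^{-1/k}\}\quad\text{(compact)}.$$

For large $A$, the intensity is therefore at least $p\max\{(1+\beta/2)\tilde\mu(y),\,1/C\}$.

Divide $\tilde J$ into $\lceil\sqrt p\,\rceil$ equal cells. Allocate $p+1$ nodes to the cells by rounding the cumulative masses of $(p+1)\tilde\mu$. By Chernoff's bound, each cell contains enough usable points except with probability $e^{-\sqrt p/C}$. With high probability, all the $U_t/\ell$ are also at least $n^{-3}$ apart. So we can select usable nodes $y_1,\dots,y_{p+1}$ that satisfy Lemma A.1 for $\tilde\mu$. In particular, the fit exists.

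At these nodes, the norm constraint gives $|Q(apy_j)|\le\exp(Cp^{2k})$. Lagrange's formula, Lemma A.1 and $\tilde g(y_j)\ge0$ now give, for bounded complex $y$,

$$|Q(apy)|\le\sum_j|Q(apy_j)|\frac{|\omega_0(y)/(y-y_j)|}{|\omega_0'(y_j)|}\le\exp\{(p+1)\tilde g(y)+Cp^{2k}+C\sqrt p\log p\}.$$

Since $D=o(p)$, the lemma follows from (12) applied to $\tilde g$. □

The next step uses the dense observations near $x_0$ to remove the factor $\exp(p^{1-3\gamma})$.

**Lemma A.4.** *Fix $\varepsilon\in(0,1)$. With high probability, every $Q$ as in Lemma A.3 satisfies*

$$|Q(z)|\le C(1+|z|)^N\exp\{(1+2\varepsilon)|\operatorname{Im}z|+|z|^2/p\},\qquad|z|\le D.$$

*Proof.* Fix $\delta\in(0,1)$. For a cell $I=[j\delta,(j+1)\delta]\subset[-D,D]$, put $\zeta=1+\max_I|z|$. We first show that, with high probability, all such cells satisfy

$$\nu_1(I)\ge C_\delta^{-1}\zeta^{-2N}e^{-\zeta^2/p}.\tag{16}$$

Let

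$$T_0=\Big(\frac{c\Omega}{2\zeta}\Big)^{1/k}=n\Big(\frac{\Omega h_n}{2\zeta}\Big)^{1/k},\qquad T=\min\{n,\max(T_0,\Omega\log^2n)\}.$$

Then $T\ge\Omega\log^2n$ for large $n$. By Chernoff's bound and a union bound, with high probability each cell contains $\Omega U_t$ for at least $\delta T/(C\Omega)$ indices $t\in(T/2,T]$.

If $T\le T_0$, these indices have $K(U_t/h_t)\ge K(1/2)$. This is always the case for compact kernels, since then $T_0/\Omega\ge p^{\gamma/k}/C$. If the kernel is Gaussian and $T>T_0$, then $T\le\Omega\log^2n$, and so

$$\frac{U_t^2}{2h_t^2}\le\frac{C\zeta^2T^{2k}}{p^2}\le\frac{\zeta^2}p.$$

In either case, $\nu_1(I)\ge C_\delta^{-1}(T/n)^{1+k}e^{-\zeta^2/p}$. Since $\tau>0$, we have $T/n\ge\zeta^{-1/k}/C$, and (16) follows.

Put $\Phi(z)=Q(z)e^{-z^2/p}$. Each cell contains a point $x$ with $Q(x)^2\le1/\nu_1(I)$. Since $\zeta^2/2\le x^2+4$, (16) shows that this point satisfies

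$$|\Phi(x)|\le C_\delta(1+|x|)^N.\tag{17}$$

Now consider $\Psi(z)=\Phi(z)(z+i)^{-N}e^{i(1+2\varepsilon)z}$ on the rectangle $z=x+iy$ with $|x|\le D$ and $0\le y\le D$. Lemma A.3 and $D=o(p)$ give

$$\log|\Psi(z)|\le-\varepsilon y/2-x^2/p+p^{1-3\gamma}.$$

Thus $|\Psi|\le1$ when $y=D$ or $|x|\ge D/2$. Let $M_0$ be the maximum of $|\Psi|$ on the rectangle. By reflection,

$$|\Phi(z)|\le M_0(1+|z|)^Ne^{(1+2\varepsilon)|y|},\qquad|x|,|y|\le D.\tag{18}$$

It remains to bound $M_0$. If $M_0>1$, the maximum principle shows that it is attained at a real point $x_1$ with $|x_1|\le D/2$. By (18) and Cauchy's estimate, $|\Phi'|\le C_1M_0(1+|x_1|)^N$ on $[x_1-1,x_1+1]$, where $C_1\ge1$ depends only on $N$. Compare $x_1$ with the point given by (17) in its cell. After division by $(1+|x_1|)^N$, this gives

$$2^{-N}M_0\le C_\delta+C_1\delta M_0.$$

The choice $\delta=2^{-N-1}/C_1$ bounds $M_0$ by a constant, and (18) proves the lemma. □

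#### A.4.4 Identifying the limit

The function $F$ of Lemma 3.5 is the unique minimizer of $\int F^2W_1$ over $\mathcal B_1$ subject to $F(0)=1$. For finite $\tau$, this is (8) rescaled. For $\tau=\infty$, the weight $W_1$ is constant, and the claim follows from Plancherel's theorem and Cauchy–Schwarz. Call the minimum $\Lambda^*$.

Let $\psi$ be the characteristic function of a smooth even density supported in $[-1,1]$. For $\varepsilon\in(0,\frac12)$, put $H(z)=F((1-2\varepsilon)z)\psi(\varepsilon z)$. Then $H(0)=1$ and

$$|H(z)|\le C(1+|z|)^{-1}e^{(1-\varepsilon)|\operatorname{Im}z|}.$$

Since $|\psi|\le1$ on $\mathbb R$ and $W_1$ is nonincreasing in $|z|$, we have $\int H^2W_1\le\Lambda^*/(1-2\varepsilon)$.

Take $q$ from Lemma A.2, and use $q/q(0)$ as a competitor in the definition of $\lambda_p$. The exponentially small errors are negligible, because $\nu_1(\mathbb R)\le C\Omega$. Applying Lemma 3.1(a) to $H^2$ and letting $\varepsilon\downarrow0$ gives

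$$\limsup\int Q_n^2\,d\nu_1\le\Lambda^*.\tag{19}$$

By (19) and Lemma A.4, the $Q_n$ form a normal family. Every limit point lies in $\mathcal B_{1+2\varepsilon}$ for all $\varepsilon>0$, and hence in $\mathcal B_1$. It equals one at zero. By Lemma 3.1(b) and (19), its squared norm in $L^2(W_1)$ is at most $\Lambda^*$, so it is $F$. Therefore $Q_n\to F$, and the same two inequalities give $\int Q_n^2\,d\nu_1\to\Lambda^*$. □
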